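\documentclass[11pt,a4paper]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{as}{Assumption}

\def\E{{\rm E}}
\def\P{{\rm P}}
\def\Re{\mathbb{R}}
\def\ep{\varepsilon}
\def\la{\lambda}
\def\F{\mathcal{F}}
\def\Y{\mathcal{Y}}
\def\CE{{\rm CE}}

\title{\bf Second-Order Accurate Confidence Intervals for General Finite Population Parameters under an Unknown Transformation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
{\bf Abstract.}\ \
Small area poverty indicators are usually predicted by fitting a nested error regression model to transformed responses.
Empirical Bayes confidence intervals with coverage error $o(m^{-1})$, where $m$ is the number of areas, are available if the transformation lies in a known parametric family.
We show that this condition can be dropped.
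We construct an interval with coverage error $O(m^{-1-\gamma})$, for an explicit $\gamma>0$, uniformly over all increasing transformations and without smoothness or tail conditions.
For any prescribed $K$, the interval also attains the error $O(m^{-K})$ in two cases: for the poverty rate under an arbitrary transformation, and for every additive parameter when a parametric working family is correct.
It approaches the Bayes interval of the true model at the parametric rate $m^{-1/2}$.
The main obstacle is that ranks do not determine the transformation accurately near the sample extremes.
We overcome it by treating a second unit in the same area as a noisy measurement of an extreme unit.

\section{Introduction}

Many quantities of interest in small area estimation are nonlinear functions of unit-level responses (Rao and Molina, 2015).
Suppose that area $i$, one of $m$ areas, has units with responses $Y_{i1},\ldots,Y_{iN_i}$, of which the first $n_i<N_i$ are sampled.
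For a known Borel function $T:\Re\to\Re$, the target is
\begin{equation}\label{mu}
\mu_i=\frac1{N_i}\sum_{j=1}^{N_i}T(Y_{ij}).
\end{equation}
Examples are the area mean, the poverty rate $T(y)=I(y<z)$ and the poverty gap $T(y)=(1-y/z)I(y<z)$ (Foster et al., 1984).
Molina and Rao (2010) predict $\mu_i$ by assuming that $H(Y_{ij})$ follows the nested error regression model of Battese et al.\ (1988) for a specified transformation $H$.

Sugasawa and Kubokawa (2019) estimate $H$ within a parametric family; see also Rojas-Perilla et al.\ (2020).
Their Theorem 3 states that a bootstrap calibrated empirical Bayes interval for $\mu_i$ has coverage error $o(m^{-1})$, provided that the family contains the true transformation.
They point out that this condition may fail, and mention semiparametric transformations as a topic for further study.

Faster rates are known in parametric mixed models.
Errors of order $m^{-3/2}$ were obtained by Chatterjee et al.\ (2008), Yoshimori and Lahiri (2014) and Chen et al.\ (2024).
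Hall and Maiti (2006) reached $O(m^{-2})$ by calibration, as in Beran (1990), and $O(m^{-3})$ by iterating it.
Cho and Berg (2022) studied calibration for nonlinear parameters.
Guarantees of a different kind come from normal direct estimates (Burris and Hoff, 2020) or from conformal inference (Zhang and Tuoto, 2026).
For an unspecified $H$ and independent responses, Kowal and Wu (2023) proved posterior consistency, and Hoff and Basu (2026) gave rank-based intervals for one new observation with asymptotically correct coverage.
To our knowledge, second-order accuracy for (\ref{mu}) has not been established with $H$ unspecified.

There is a reason to doubt that it is possible.
Even without covariates, a non-sampled unit lies beyond all sampled values with probability of order $m^{-1}$, and this probability can be of larger order when its covariates are extreme.
In that region the ranks determine tail probabilities only up to a constant factor.

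We prove that second-order accuracy is nevertheless attainable.
Given $K\geq2$, Theorem \ref{thm:main} provides one interval whose coverage error is
\begin{itemize}
\item $O(m^{-1-\gamma})$, uniformly over all increasing $H$ and all $T$;
\item $O(m^{-K})$ for the poverty rate, for every increasing $H$;
\item $O(m^{-K})$ for all $T$, if $H$ lies in a working family such as the dual power or the sinh-arcsinh family.
\end{itemize}
The first rate improves the conclusion of Sugasawa and Kubokawa (2019) while removing their parametric assumption on $H$.
The second exceeds the order $m^{-3}$ of the parametric double bootstrap in a semiparametric model.
High orders are to be expected from iterated calibration in smooth parametric models, so the point of the third rate is that it holds together with the first.

We borrow two tools.
One is bias reduction by a Taylor expansion whose factors are estimated from independent subsamples (Robins et al., 2008; Koltchinskii and Li, 2023).
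The other is Gaussian deconvolution (Stefanski, 1989; Stefanski and Carroll, 1990).
The step that takes the error below $m^{-1}$ is to apply deconvolution within areas.
When one unit is extreme, a second unit of the same area is usually still in the range where $H$ can be estimated well, and it measures the first with a normal error.

The rest of the paper has the following plan.
Section \ref{sec:model} presents the model and a nearly unbiased estimator of the joint distribution of an area.
Section \ref{sec:ci} constructs the intervals and states the main theorem.
Section \ref{sec:conc} discusses limitations, and the Appendix contains the proofs.

\section{Nonparametrically Transformed Mixed Model Prediction}\label{sec:model}

\subsection{Model and notation}

For $l=1,\ldots,m$ and $j=1,\ldots,N_l$, let
\begin{equation}\label{model}
H(Y_{lj})=Z_{lj}=b_{lj}+\sqrt{\rho}\,\xi_l+\sqrt{1-\rho}\,e_{lj},\qquad b_{lj}=x_{lj}^t\beta,
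\end{equation}
where the covariates $x_{lj}\in\Re^p$ are fixed and all $\xi_l$ and $e_{lj}$ are independent $N(0,1)$ variables.
The intercept and the total variance are absorbed in $H$, so that $\rho=\tau^2/(\tau^2+\sigma^2)$ in terms of the usual variance components.
Put $\theta=(\beta,\rho)$.

\begin{as}\label{as:model}
(Model and design)
\begin{enumerate}
\item $H$ is an increasing bijection from an open interval $\Y$ onto $\Re$. Both $H$ and $\Y$ are unknown.
\item $\theta$ lies in a known set $\Theta=[-\bar\beta,\bar\beta]^p\times[\rho_0,\rho_1]$, where $0<\rho_0<\rho_1<1$.
\item The $N_l$ and the $x_{lj}$ are uniformly bounded.
\item For some $c_0>0$, at least $c_0m$ areas have $n_l\geq2$, and the smallest eigenvalue of $\sum_l\sum_{j\leq n_l}(1,x_{lj}^t)^t(1,x_{lj}^t)$ is at least $c_0m$.
\end{enumerate}
\end{as}

For a model with an intercept and at least one covariate, the conditions on the sample design follow from Assumption 2 of Sugasawa and Kubokawa (2019).
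The covariates of the target area need not lie in the range of the other covariates.
We write $N=N_i$, $n=n_i$ and $y_i=(Y_{i1},\ldots,Y_{in})$, and we allow $n=0$.

Fix $K\geq2$ and a number $\gamma$ with
$$
0<\gamma<\gamma^*:=\min_{\rho_0\leq\rho\leq\rho_1}\frac{\rho(1-\rho)}4,
$$
and set
$$
\ep=(\gamma^*-\gamma)/5,\qquad k=\lceil 3(K+1)/\ep\rceil,\qquad R=(\log m)^{2/3}.
$$
All statements are for sufficiently large $m$.
Unless we say otherwise, the threshold for $m$ and the constants $C,c>0$ do not depend on $H$, $T$, $\theta$ or $i$.
We write $m^{o(1)}$ for a factor bounded by $Ce^{CR}$.
A term is negligible, or $O(m^{-\infty})$, if it is $O(m^{-r})$ for every $r$.
The symbol $|\cdot|$ denotes the maximum norm of a vector, the total variation norm of a signed measure, or the size of a set.
The $L^q$ norm is $\|\cdot\|_q$, and bounds on it hold for every $q\geq1$ with constants depending on $q$.
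Finally, $\varphi$ and $\Phi$ are the standard normal density and distribution function.

\subsection{Estimation of structural parameters}\label{sec:est}

We divide the areas other than $i$ into a fixed number of blocks, each satisfying condition 4 with a smaller $c_0$.
To do so, sort the areas into a bounded number of classes within which $n_l$ is constant and the covariates differ by less than a small constant, and distribute each class cyclically over the blocks.
For a block $B$, let $B^\circ=\{l\in B:n_l\geq2\}$.
Every estimator below uses its own blocks, and the total number needed depends only on $N$ and $k$.

From a first block, let $y_-$, $y_0$ and $y_+$ be the $\lceil m^\ep\rceil$th smallest value, a middle value and the $\lceil m^\ep\rceil$th largest value of $\{Y_{l1}:l\in B^\circ\}$.
Put $h_\pm=H(y_\pm)$ and $h_0=H(y_0)$, and let $\bar b$ be a known bound on all $|b_{lj}|$.
The $Z_{l1}-b_{l1}$ are independent $N(0,1)$ variables, whose order statistics differ from those of the $Z_{l1}$ by at most $\bar b$.
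Chernoff's inequality therefore shows that
\begin{equation}\label{cut}
|h_0|\leq\bar b+1,\qquad \big|h_\pm\mp\sqrt{2(1-\ep)\log m}\big|\leq\bar b+1,
\end{equation}
except with negligible probability.
{\it Until Theorem \ref{thm:main}, we condition on cut points satisfying (\ref{cut}).}
We write $y^c$ for the projection of $y$ onto $[y_-,y_+]$, applied coordinatewise to vectors.

Let $t_1,\ldots,t_J$ be a bounded number of points in $[y_-,y_+]$, and put $h=(H(t_1),\ldots,H(t_J))$ and $\omega=(h_0,\theta,h)$.
For a block $B$, define
$$
S_B=\frac1m\bigg(\sum_{l\in B}\sum_{j\leq n_l}(1,-x_{lj}^t)I(Y_{lj}\leq y_0),\
\sum_{l\in B^\circ}I(Y_{l1}\leq y_0,Y_{l2}\leq y_0),\
\Big(\sum_{l\in B^\circ}I(Y_{l1}\leq t_r)\Big)_{r\leq J}\bigg)^t.
$$
Its mean is a known smooth function $\Psi_B(\omega)$, which has the same dimension as $\omega$.
A pilot estimator $\widehat\omega$ is computed from one block.
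The pair $(\widehat h_0,\widehat\theta)$ minimizes the distance between the first two parts of $S_B$ and of $\Psi_B$ over $[-\bar b-1,\bar b+1]\times\Theta$.
Given $\widehat\beta$, each coordinate of $\widehat h$ minimizes the corresponding distance in the third part over $[-R,R]$.

To estimate a smooth function $f(\theta,h)$ with small bias, take $k$ further blocks with statistics $S_r$ and mean functions $\Psi_r$, $r=1,\ldots,k$.
With primes denoting Jacobian matrices, put
\begin{gather*}
\Delta_r(z)=\Psi_r'(\widehat\omega)^{-1}\{\Psi_r(\widehat\omega+z)-\Psi_r(\widehat\omega)\},\qquad
\widehat\Delta_r=\Psi_r'(\widehat\omega)^{-1}\{S_r-\Psi_r(\widehat\omega)\},\\
\Gamma_r(z)=\int_0^1\Delta_r'(sz)\,ds.
\end{gather*}
Then $\Delta_r(z)=\Gamma_r(z)z$, and $\Gamma_r(0)$ is the identity.
We define functions $f_w$ near $z=0$, indexed by finite sequences $w$ of coordinates of $\omega$.
Start with $f_\emptyset(z)=f(\widehat\omega+z)$.
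For $w$ of length $|w|=r-1$, let $f_{wu}(z)$ be the $u$th coordinate of
$$
\Big\{\int_0^1\nabla f_w(sz)\,ds\Big\}^t\,\Gamma_r(z)^{-1}.
$$
Thus $f_w(z)=f_w(0)+\sum_uf_{wu}(z)\Delta_{r,u}(z)$, and iteration gives
\begin{equation}\label{taylor}
f(\widehat\omega+z)=\sum_{|w|<k}f_w(0)\prod_{r\leq|w|}\Delta_{r,w_r}(z)+\sum_{|w|=k}f_w(z)\prod_{r\leq k}\Delta_{r,w_r}(z).
\end{equation}
The debiased estimator $\widehat f$ and the plug-in estimator $\widehat f^0$ are obtained by projecting
\begin{equation}\label{fhat}
\widetilde f=\sum_{|w|<k}f_w(0)\prod_{r\leq|w|}\widehat\Delta_{r,w_r}\qquad\text{and}\qquad f(\widehat\omega),
\end{equation}
respectively, onto $[-G,G]$.
We take $G=m^2$ unless another value is specified.
An estimator whose formula is undefined is set to zero.

\subsection{Estimation of the distribution of an area}

Given $\xi_i=\xi$, let $p_{j\xi}$ be the $N(b_{ij}+\sqrt\rho\,\xi,1-\rho)$ density of $Z_{ij}$, and let $P_{j\xi}$ and $P^c_{j\xi}$ be the laws of $Y_{ij}$ and $Y_{ij}^c$.
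The law of $(Y_{i1},\ldots,Y_{iN})$ is
$$
\Pi=\int\varphi(\xi)\bigotimes_{j=1}^NP_{j\xi}\,d\xi.
$$
We estimate $P^c_{j\xi}$ and $P_{j\xi}-P^c_{j\xi}$ separately.
Write $[y]$ for the point mass at $y$.
By importance weighting, the random measure
\begin{equation}\label{M}
\begin{split}
M^*_{j\xi}={}&\Phi\Big(\frac{h_--b_{ij}-\sqrt\rho\,\xi}{\sqrt{1-\rho}}\Big)[y_-]+\Phi\Big(\frac{b_{ij}+\sqrt\rho\,\xi-h_+}{\sqrt{1-\rho}}\Big)[y_+]\\
&+\frac1{|B^\circ|}\sum_{l\in B^\circ}I(y_-<Y_{l1}<y_+)\frac{p_{j\xi}(Z_{l1})}{\varphi(Z_{l1}-b_{l1})}[Y_{l1}]
\end{split}
\end{equation}
has mean $P^c_{j\xi}$.

In the tails, the weight of $Y_{l1}$ is computed from the second unit of area $l$.
With $\iota=\sqrt{-1}$, $b=b_{ij}-b_{l1}$ and $s=b+\iota\rho u$, define the real function
\begin{equation}\label{kernel}
\begin{split}
\kappa_{lj\xi}(\theta,h)=\frac{\sqrt\rho}{2\pi}\int_{2u^2\leq\log m}\exp\Big\{&\frac{s(h-b_{l2})}{\rho}-\frac{s^2(1-\rho^2)}{2\rho^2}-\frac{b^2}2\\
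&-\iota u(\rho b+\sqrt\rho\,\xi)-\frac{\rho(1-\rho)u^2}2\Big\}\,du,
\end{split}
\end{equation}
and let
\begin{equation}\label{D}
D^*_{j\xi}=\frac1{|B^\circ|}\sum_{l\in B^\circ}I(y_-\leq Y_{l2}\leq y_+)\,\kappa_{lj\xi}(\theta,Z_{l2})\big([Y_{l1}]-[Y_{l1}^c]\big).
\end{equation}
We show in Appendix A2 that the mean of $D^*_{j\xi}$ is close to $\varphi(\xi)(P_{j\xi}-P^c_{j\xi})$.

The unknown coefficients in (\ref{M}) and (\ref{D}) are the two probabilities, the density ratios and the kernel values.
Each has the form $f(\theta,H(t))$ with $f$ known and $t\in[y_-,y_+]$ observed.
Replace them by debiased estimators computed from other blocks, and call the results $M_{j\xi}$ and $D_{j\xi}$.
The $2N$ families $M_{j\cdot}$ and $D_{j\cdot}$ use disjoint sets of blocks, while each family uses the same blocks for all $\xi$.
Define
\begin{equation}\label{Pihat}
\widehat\Pi=\int_{-R}^R\Big\{\varphi(\xi)\bigotimes_{j=1}^NM_{j\xi}+\sum_{j=1}^NM_{1\xi}\otimes\cdots\otimes D_{j\xi}\otimes\cdots\otimes M_{N\xi}\Big\}\,d\xi,
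\end{equation}
where $D_{j\xi}$ replaces the $j$th factor.
Let $\Pi^*$ be the same expression formed with $M^*_{j\xi}$ and $D^*_{j\xi}$.
We write $\Pi(g)=\int g\,d\Pi$, and likewise for other measures.

\subsection{Working class of transformations}\label{sec:work}

A parametric family may be supplied as a working model.
It need not contain $H$.

\begin{as}\label{as:work}
(Working family)
The $H_\la$, with $\la$ in an open subset of a Euclidean space, are continuously differentiable bijections from a common open interval onto $\Re$, with $H_\la'>0$.
\begin{enumerate}
\item $H_\la(y)$ and $\log H_\la'(y)$ are infinitely differentiable in $\la$. Each derivative of positive order is bounded by $C\exp\{C|H_\la(y)|\}$, locally uniformly in $\la$, where $C$ may depend on the order.
\item There are points $t_1,\ldots,t_J$ and an infinitely differentiable map $\chi$ on an open subset of $\Re^J$ such that $\chi(H_\la(t_1),\ldots,H_\la(t_J))=\la$ for all $\la$.
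\end{enumerate}
\end{as}

Because of the normalization in (\ref{model}), $\la$ should include a location and a scale.
Appendix A5 verifies the assumption for families containing the logarithm, the dual power transformations (Yang, 2006), possibly with a known shift, and the sinh-arcsinh transformations (Jones and Pewsey, 2009).

For a Borel function $g:\Re^N\to[-1,1]$, let ${\rm Bias}_g(\theta,\la)$ be the value of $\E\Pi^*(g)-\Pi(g)$ under the model $(\theta,H_\la)$, with the cut points held fixed.
This is a known function.
Let $\widehat{\rm Bias}_g$ be the debiased estimator of $f(\theta,h)={\rm Bias}_g(\theta,\chi(h))$, using the points of Assumption \ref{as:work} and $G=m^{-1-\gamma}$.
If no working family is supplied, or if $g(y)=g(y^c)$ for all $y$, set $\widehat{\rm Bias}_g=0$.
Our estimator of $\Pi(g)$ is
$$
\widehat c(g)=\widehat\Pi(g)-\widehat{\rm Bias}_g.
$$

\subsection{Large sample properties}

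For a sufficiently large constant $C_0$, put $\delta(h)=m^{-1/2}\exp(|h|^2/4+C_0|h|)$.
By (\ref{cut}), $\delta(h)\leq m^{-\ep/2+o(1)}$ when the coordinates of $h$ lie in $[h_-,h_+]$.

\begin{lem}\label{lem:debias}
Under Assumption \ref{as:model}, for fixed $t_1,\ldots,t_J\in[y_-,y_+]$, the pilot satisfies $\|\widehat\theta-\theta\|_q\leq Cm^{-1/2}$ and $\|\widehat h-h\|_q\leq C\delta(h)$.

Suppose further that $1+|h|\leq\Lambda\leq m^{\ep/8}$ and $m^\ep A\leq G\leq m^2$, and that the derivatives of $f$ of each order $\nu=0,\ldots,k$ are bounded by $CA\Lambda^\nu$ within distance $c/\Lambda$ of $(\theta,h)$.
Then, writing $f$ for $f(\theta,h)$,
\begin{align*}
|\E\widehat f-f|&\leq CAm^{-K-1}+O(m^{-\infty}),\\
\|\widehat f-f\|_q+\|\widehat f^0-f\|_q&\leq CA\Lambda\delta(h)+O(m^{-\infty}).
\end{align*}
\end{lem}

\begin{thm}\label{thm:est}
Under Assumption \ref{as:model}, uniformly over Borel functions $g:\Re^N\to[-1,1]$,
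\begin{gather}
\|\widehat c(g)-\Pi(g)\|_1\leq Cm^{-1/2},\qquad \|\widehat c(g)-\Pi(g)\|_q\leq Cm^{-\ep/3},\label{moment}\\
|\E\widehat c(g)-\Pi(g)|\leq Cm^{-1-\gamma}.\label{bias}
\end{gather}
The right side of (\ref{bias}) can be replaced by $Cm^{-K}$ if $g(y)=g(y^c)$ for all $y$.
The same holds for all $g$ if $H=H_\la$ belongs to a working family satisfying Assumption \ref{as:work}, in which case the constants may depend on the family and on $\la$.
\end{thm}

\section{Empirical Bayes Confidence Intervals}\label{sec:ci}

\subsection{Asymptotically valid confidence intervals}

The distribution of $\mu_i$ has atoms for the poverty indicators, so that ties must be broken to attain a given conditional level even when the model is known.
We use the standard device of Stevens (1950).
Let $U$ be uniform on $(0,1)$ and independent of everything else.
For a distribution function $F$ and $0<a<1$, put
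$$
I_a(F)=\{s:\ a/2\leq(1-U)F(s-)+UF(s)\leq1-a/2\}.
$$
This set is an interval, and it is the usual equal-tailed interval when $F$ is continuous and strictly increasing.
The Bayes interval is $I_a^B=I_a(F_i)$, where $F_i$ is the true conditional distribution function of $\mu_i$ given $y_i$.
Its coverage probability is exactly $1-a$.

The conditional law of $\xi_i$ given $y_i$ is
$$
\mathcal N=N\bigg(\frac{\sqrt\rho\sum_{j\leq n}(Z_{ij}-b_{ij})}{1-\rho+n\rho},\ \frac{1-\rho}{1-\rho+n\rho}\bigg).
$$
Let $\widehat{\mathcal N}$ be obtained by replacing $\theta$ and $Z_{ij}$ with pilot estimators of $\theta$ and $H(Y_{ij}^c)$.
Let $M^0_{j\xi}$ be (\ref{M}) with plug-in estimators of its coefficients, which is a positive measure.
Draw $\xi$ from $\widehat{\mathcal N}$ and then, for $j>n$, draw independent variables $Y_j^\dagger$ from $M^0_{j\xi}/|M^0_{j\xi}|$.
Let $\widehat F_i$ be the resulting distribution function of
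$$
\frac1N\Big\{\sum_{j\leq n}T(Y_{ij})+\sum_{j>n}T(Y_j^\dagger)\Big\},
$$
and define the naive interval $I_a^N=I_a(\widehat F_i)$.
Let $\F$ be the $\sigma$-field generated by the cut points and the blocks used for $\widehat F_i$, and let $\triangle$ denote the symmetric difference.

\begin{thm}\label{thm:naive}
Put ${\rm SD}_a=\P(\mu_i\in I_a^N\triangle I_a^B\mid\F)$.
Under Assumption \ref{as:model}, $\|{\rm SD}_a\|_1\leq Cm^{-1/2}$ and $\|{\rm SD}_a\|_q\leq Cm^{-\ep/3}$.
\end{thm}

\subsection{Calibrated intervals}

Fix the nominal level $1-\alpha$ and a number $\eta$ with $0<\eta<\min(\alpha,1-\alpha)$.
For $y\in\Re^N$, let $g_a(y)$ be the probability over $U$ that $\mu_i\in I_a^N$ when the responses of area $i$ equal $y$.
This function is known given $\F$, and $\P(\mu_i\in I_a^N\mid\F)=\Pi(g_a)$.
The conditional coverage error, and the changes in coverage caused by moving the level, are
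$$
\CE=1-\alpha-\Pi(g_\alpha),\qquad d_+=\Pi(g_{\alpha-\eta}-g_\alpha),\qquad d_-=\Pi(g_\alpha-g_{\alpha+\eta}).
$$
Construct $k$ versions $\widehat c_0,\ldots,\widehat c_{k-1}$ of $\widehat c$ from new, disjoint sets of blocks.
Put $\widehat\CE=1-\alpha-\widehat c_0(g_\alpha)$, and let $\widehat d_{\pm,r}$ be the estimator of $d_\pm$ given by $\widehat c_r$.
We estimate $1/d_\pm$ by the truncated geometric series
$$
W_\pm=\frac1\eta\sum_{s=0}^{k-1}\prod_{r=1}^s\Big(1-\frac{\widehat d_{\pm,r}}\eta\Big),
$$
and set $\widetilde\pi_\pm=\max(\pm\widehat\CE,0)\,W_\pm$.
At most one of these two numbers is nonzero.
Let $\pi_\pm=\widetilde\pi_\pm$ if both lie in $[0,1]$, and let $\pi_\pm=0$ otherwise.
With a second independent uniform variable $U'$, the calibrated interval is
\begin{equation}\label{CI}
I_\alpha^C=I_{\widehat a}^N,\qquad \widehat a=\alpha-\eta I(U'<\pi_+)+\eta I(U'<\pi_-).
\end{equation}
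The probabilities in the following main theorem are unconditional.

\begin{thm}\label{thm:main}
Under Assumption \ref{as:model}, the interval (\ref{CI}) has the following properties.
\begin{enumerate}
\item[(i)] Uniformly in $H$, $T$, $\theta$ and $i$,
$$
\P(\mu_i\in I_\alpha^C)=1-\alpha+O(m^{-1-\gamma}).
$$
\item[(ii)] We have $\P(\mu_i\in I_\alpha^C)=1-\alpha+O(m^{-K})$ in each of two cases:
\begin{enumerate}
\item[(a)] $H$ is arbitrary, and $T$ is constant on $(-\infty,t_-]$ and on $[t_+,\infty)$ for some $t_\pm\in\Y$. The bound depends on $H$ and $T$ only through $H(t_\pm)$.
\item[(b)] $T$ is arbitrary, and $H$ is a fixed member of a working family satisfying Assumption \ref{as:work}.
\end{enumerate}
\item[(iii)] Uniformly in $H$, $T$, $\theta$ and $i$,
$$
\P(\widehat a\neq\alpha)=O(m^{-1/2}),\qquad \P(\mu_i\in I_\alpha^C\triangle I_\alpha^B)=O(m^{-1/2}).
$$
\end{enumerate}
\end{thm}

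Part (i) covers the area mean and the poverty gap, and requires no moments of $T(Y_{ij})$.
Part (ii)(a) covers the poverty rate for any poverty line in $\Y$, as well as winsorized means.
Part (iii) shows that the accuracy is not bought with an uninformative interval: on the probability scale of $\mu_i$, the interval agrees with the Bayes interval up to $O(m^{-1/2})$.

The known bounds on $\theta$ are not needed for second-order accuracy.
Take sets $\Theta_r$ increasing to $\Re^p\times(0,1)$, and use the interval for $\Theta_{r(m)}$.
Let $r(m)\to\infty$ so slowly that the bound in (i) is at most $1/\{m\,r(m)\}$ and the bounds in (iii) are at most $1/r(m)$.
The coverage error is then $o(m^{-1})$ at every $\theta$, uniformly in $H$ and $T$.

External randomization can also be avoided.
In one more block, the indicators $I(Y_{l1}<Y_{l2})$, $l\in B^\circ$, are independent with means bounded away from 0 and 1.
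The parity of $\lfloor\sqrt m\rfloor$ of them is thus a fair bit up to a negligible error.
Use $\lceil(\log m)^2\rceil$ such bits, from disjoint groups, as the binary digits of each of $U$ and $U'$.
With everything else fixed, each event in Theorem \ref{thm:main} is a union of a bounded number of rectangles in $(U,U')$.
Its probability therefore changes by a negligible amount.

\section{Conclusions and Discussion}\label{sec:conc}

Second-order accurate intervals for finite population parameters do not require a parametric model for the transformation.
For the poverty rate, neither does accuracy of any prescribed polynomial order.
For other parameters, a correct working family raises the order of accuracy, and an incorrect one leaves the bound $O(m^{-1-\gamma})$ intact.

These results concern attainable orders.
The construction uses a large, though fixed, number of blocks, which inflates the constants, including those in Theorem \ref{thm:main}(iii).
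We have not studied it numerically and make no claim about its performance for moderate $m$.
We also do not claim that $\gamma^*$, which is at most $1/16$, is the best exponent.
Determining the best exponent, avoiding sample splitting and allowing $N_i$ to grow with $m$ remain open.

\begin{center}
{\bf Appendix}
\end{center}

\noindent
{\bf A1. Proof of Lemma \ref{lem:debias}.}\ \
{\it The pilot.}
The first part of $\Psi_B$ depends only on $(h_0,\beta)$, and its Jacobian is
$$
\frac1m\sum_{l\in B}\sum_{j\leq n_l}\varphi(h_0-b_{lj})(1,-x_{lj}^t)^t(1,-x_{lj}^t).
$$
The eigenvalues of this symmetric matrix are at least $c$ on the compact convex range of $(h_0,\beta)$.
The second part has derivative at least $c$ in $\rho$, because the derivative of a bivariate normal distribution function in the correlation is its density.
The map formed by these two parts thus has a Lipschitz inverse.
Hoeffding's inequality gives $\|(\widehat h_0,\widehat\theta)-(h_0,\theta)\|_q\leq Cm^{-1/2}$.

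For $\widehat h$ we may take $J=1$.
Let $\widetilde h$ be defined like $\widehat h$ but with the true $\beta$.
Monotonicity of $\Phi$ gives $|\widehat h-\widetilde h|\leq C|\widehat\beta-\beta|$.
On $[h-1,h+1]$, the third part of $\Psi_B$ has slope at least $c\varphi(h)e^{-C|h|}$, while the third part of $S_B$ has variance at most $Cm^{-1}\varphi(h)e^{C|h|}$.
Bernstein's inequality yields
$$
\P(|\widetilde h-h|>s)\leq2\exp\{-cs^2/\delta(h)^2\},\qquad 0<s\leq1.
$$
The bound at $s=1$ is negligible and $|\widetilde h-h|\leq2R$.
Hence $\|\widehat\omega-\omega\|_q\leq C\delta(h)$.

{\it The expansion.}
Write $\delta=\delta(h)$, and note that $\Lambda\delta\leq m^{-\ep/3}$.
For any small constant $c'>0$, the event $\mathcal E=\{|\widehat\omega-\omega|\leq c'/\Lambda\}$ therefore fails with negligible probability.
We work on $\mathcal E$.

Divide each of the last $J$ coordinates of $\Psi_r$ and $S_r$ by the corresponding diagonal entry of $\Psi_r'(\widehat\omega)$.
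This does not change $\Delta_r$ or $\widehat\Delta_r$.
The normalized Jacobian at $\widehat\omega$ is block triangular in the order $(h_0,\beta),\rho,h$, and both it and its inverse are bounded.
Indeed, the $\beta$-derivatives in its last $J$ rows are weighted averages of the $-x_{l1}$.

For $|z|\leq c'/\Lambda$, each normal density occurring in these rows changes by a bounded factor between $\widehat\omega$ and $\widehat\omega+z$, since $\Lambda\geq1+|h|$.
Also $|\varphi^{(\nu)}(u)|\leq C(1+|u|)^\nu\varphi(u)$.
The derivatives of $\Delta_r$ of order $\nu\geq1$ are consequently bounded by $C\Lambda^{\nu-1}$.
For small $c'$, it follows that $\Gamma_r(z)$ is within $1/2$ of the identity in operator norm, and that the derivatives of $\Gamma_r^{-1}$ of order $\nu$ are bounded by $C\Lambda^\nu$.
By induction on $|w|$, the derivatives of $f_w$ of order $\nu\leq k-|w|$ are bounded by $CA\Lambda^{|w|+\nu}$ on $|z|\leq c'/\Lambda$.

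Given the pilot, the $\widehat\Delta_r$ are independent with means $\Delta_r(\omega-\widehat\omega)$, which are bounded by $C|\omega-\widehat\omega|$.
The slope and variance bounds above, with Bernstein's inequality, bound the conditional $L^q$ norm of the centered $\widehat\Delta_r$ by $C\delta$.
Thus $\|\widehat\Delta_rI(\mathcal E)\|_q\leq C\delta$.
By (\ref{fhat}) and H\"older's inequality,
$$
\|(\widetilde f-f)I(\mathcal E)\|_q+\|\{f(\widehat\omega)-f\}I(\mathcal E)\|_q\leq CA\Lambda\delta.
$$
Applying (\ref{taylor}) at $z=\omega-\widehat\omega$ gives
$$
|\E[(\widetilde f-f)I(\mathcal E)]|\leq CA\Lambda^k\E|\omega-\widehat\omega|^k\leq CA(\Lambda\delta)^k\leq CAm^{-K-1}.
$$
On $\mathcal E$, the projection onto $[-G,G]$ is active with probability at most $C(A/G)^q\leq Cm^{-\ep q}$ for every $q$.
Its effect on the preceding moments is negligible by the Cauchy--Schwarz inequality.
The contribution of $\mathcal E^c$ is negligible because $G\leq m^2$.
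\qed

\vspace{0.4cm}\noindent
{\bf A2. Proof of Theorem \ref{thm:est}.}\ \
Let $O_{lj}=\{Y_{lj}\notin[y_-,y_+]\}$.
For $h\in[h_-,h_+]$ and $j\neq j'$, (\ref{cut}) implies
\begin{equation}\label{tails}
\begin{gathered}
1/\varphi(h-b_{lj})\leq m^{1-\ep+o(1)},\qquad \P(O_{lj})\leq m^{-1+\ep+o(1)},\\
\E\big[e^{C|Z_{lj'}|}I(O_{lj}\cap O_{lj'})\big]\leq m^{-2(1-\ep)/(1+\rho)+o(1)}.
\end{gathered}
\end{equation}
For the last bound, the covariance matrix of $(Z_{lj},Z_{lj'})$ has largest eigenvalue $1+\rho$.
Their density at $(z,z')$ is therefore at most $C\exp\{-(z^2+z'^2)/(2+2\rho)+C|z|+C|z'|\}$.
Throughout this proof, $|\xi|\leq R$.

{\it Step 1: the central part.}
Each coefficient $f(\theta,h)$ in (\ref{M}) satisfies the hypothesis of Lemma \ref{lem:debias} with $A=f(\theta,h)\leq m$ and $\Lambda=2+\xi^2+h^2$.
For the density ratio, all derivatives of $\log f$ of positive order are bounded by $C\Lambda$.
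For the two probabilities, the argument of $\Phi$ and its derivatives are bounded by $C\sqrt\Lambda$, and $|\Phi^{(\nu)}(u)|\leq C(1+|u|)^\nu\Phi(u)$.
In both cases $|\nabla\log f|\leq C\Lambda$, so that $f$ changes by a bounded factor within distance $c/\Lambda$.

Conditioning on the block $B$ in (\ref{M}) and applying the lemma to each coefficient, we get
\begin{equation}\label{Mbias}
|\E M_{j\xi}-P^c_{j\xi}|\leq Cm^{-K-1}.
\end{equation}
Let $v_l$ be the mass of the $l$th summand in (\ref{M}), including the factor $|B^\circ|^{-1}$, and put
$$
r_{jq}(\xi)=\Big\|\int\{2+\xi^2+H(y)^2\}\,\delta(H(y))\,M^*_{j\xi}(dy)\Big\|_q+\Big\|\Big(\sum_lv_l^2\Big)^{1/2}\Big\|_q+\frac1m.
$$
We claim that, for every fixed Borel function $\psi$ with $|\psi|\leq1$,
\begin{equation}\label{Mdev}
\|(M_{j\xi}-P^c_{j\xi})(\psi)\|_q+\Big\|\sup_s\big|(M^0_{j\xi}-P^c_{j\xi})\{T\leq s\}\big|\Big\|_q\leq Cr_{jq}(\xi).
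\end{equation}
By the lemma and Minkowski's inequality, $|M_{j\xi}-M^*_{j\xi}|$ and $|M^0_{j\xi}-M^*_{j\xi}|$ have $L^q$ norms at most $Cr_{jq}(\xi)$.
For the centered sum $M^*_{j\xi}-P^c_{j\xi}$, symmetrization and Khintchine's inequality give the bound $C\|(\sum_l v_l^2)^{1/2}\|_q$.
For the supremum, we order the symmetrized terms by $T(Y_{l1})$ and also use L\'evy's maximal inequality.
This proves (\ref{Mdev}).

The $v_l$ are independent, with $\sum_l\E v_l\leq1$ and $0\leq v_l\leq m^{-\ep+o(1)}\leq1$ by (\ref{tails}).
Hence $\E\exp(\sum_lv_l)\leq\exp(e-1)$, and all moments of $|M^*_{j\xi}|$ are bounded.
Since $\sum_l v_l^2\leq m^{-\ep+o(1)}\sum_l v_l$, we obtain the first two of the bounds
\begin{equation}\label{r}
r_{jq}(\xi)\leq Cm^{-\ep/3},\qquad \big\||M_{j\xi}|\big\|_q\leq C,\qquad \int_{-R}^Rr_{j1}(\xi)\varphi(\xi)\,d\xi\leq Cm^{-1/2}.
\end{equation}
For the third, projection onto $[h_-,h_+]$ does not increase absolute values.
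The first term of $r_{j1}$ thus contributes at most $\E[(2+\xi_i^2+Z_{ij}^2)\delta(Z_{ij})]$, which is $O(m^{-1/2})$ because $Z_{ij}$ has variance one.
For the second term,
$$
\int\varphi(\xi)\sum_l\E v_l^2\,d\xi\leq\frac Cm\int\Big\{\int\varphi(\xi)p_{j\xi}(z)^2\,d\xi\Big\}e^{z^2/2+C|z|}\,dz\leq\frac Cm,
$$
since the inner integral is a bounded multiple of a normal density with variance $(1+\rho)/2\leq(1+\rho_1)/2<1$.
The Cauchy--Schwarz inequality completes the proof of (\ref{r}).

{\it Step 2: the tails.}
The real part of the exponent in (\ref{kernel}) is at most $(1-\rho)u^2/2+C(1+|h|)$.
Therefore
\begin{equation}\label{kbound}
|\kappa_{lj\xi}(\theta,h)|\leq m^{(1-\rho)/4+o(1)}e^{C|h|}.
\end{equation}
Given $Z_{l1}=z$, the variable $Z_{l2}-b_{l2}$ is $N(\rho(z-b_{l1}),1-\rho^2)$.
For every complex $s$, it follows that
$$
\E\Big[\exp\Big\{\frac{s(Z_{l2}-b_{l2})}\rho-\frac{s^2(1-\rho^2)}{2\rho^2}\Big\}\,\Big|\,Z_{l1}=z\Big]=e^{s(z-b_{l1})}.
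$$
Using $\varphi(z-b_{l1})\exp\{b(z-b_{l1})-b^2/2\}=\varphi(z-b_{ij})$, we find
\begin{align*}
&\varphi(z-b_{l1})\,\E[\kappa_{lj\xi}(\theta,Z_{l2})\mid Z_{l1}=z]\\
&\qquad=\varphi(z-b_{ij})\frac{\sqrt\rho}{2\pi}\int_{2u^2\leq\log m}\exp\Big[\iota u\{\rho(z-b_{ij})-\sqrt\rho\,\xi\}-\frac{\rho(1-\rho)u^2}2\Big]du.
\end{align*}
If the integral were over $\Re$, the factor following $\varphi(z-b_{ij})$ would be the $N(\sqrt\rho(z-b_{ij}),1-\rho)$ density at $\xi$, which is the conditional density of $\xi_i$ given $Z_{ij}=z$.
The right side would then equal $\varphi(\xi)p_{j\xi}(z)$.
The omitted part is at most $C\varphi(z-b_{ij})m^{-\rho(1-\rho)/4}$ in absolute value.

Now integrate over $z\notin[h_-,h_+]$, and use (\ref{tails}) and (\ref{kbound}) to account for the indicator in (\ref{D}).
This gives
\begin{align*}
|\E D^*_{j\xi}-\varphi(\xi)(P_{j\xi}-P^c_{j\xi})|
&\leq m^{-1+\ep-\rho(1-\rho)/4+o(1)}+m^{(1-\rho)/4-2(1-\ep)/(1+\rho)+o(1)}\\
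&\leq m^{-1-\rho(1-\rho)/4+2\ep+o(1)},
\end{align*}
where we used $2/(1+\rho)\geq1+(1-\rho)/2$.

In the formula for $\Pi$, write each factor as $P^c_{j\xi}+(P_{j\xi}-P^c_{j\xi})$ and expand.
The terms with two or more differences have total variation at most $C\sum_{j\neq j'}\P(O_{ij}\cap O_{ij'})$.
The range $|\xi|>R$ is negligible.
Comparing the remaining terms with $\E\Pi^*$, and recalling that $\gamma^*=\gamma+5\ep$, we obtain
\begin{equation}\label{ideal}
|\E\Pi^*-\Pi|\leq m^{-1-\rho(1-\rho)/4+2\ep+o(1)}\leq m^{-1-\gamma-2\ep}.
\end{equation}

For $h$ within distance one of $[h_-,h_+]$, the derivatives in $(\theta,h)$ of the exponent in (\ref{kernel}) are bounded by $C(\log m)^2$.
Lemma \ref{lem:debias} thus applies to the kernel with $A=m^{1/4+o(1)}$ and $\Lambda=(\log m)^2$.
The number of nonzero summands in (\ref{D}) is at most $\sum_lI(O_{l1})$, whose $L^q$ norm is at most $m^{\ep+o(1)}$.
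Hence
\begin{equation}\label{Dbound}
|\E D_{j\xi}-\E D^*_{j\xi}|\leq m^{-K-3/4+o(1)},\qquad \big\||D_{j\xi}|\big\|_q\leq m^{-3/4+\ep+o(1)}.
\end{equation}

{\it Step 3: bias and moments.}
The factors of each product in (\ref{Pihat}) are independent.
By (\ref{Mbias}) and (\ref{Dbound}),
\begin{equation}\label{feasible}
|\E\widehat\Pi-\E\Pi^*|\leq Cm^{-K}.
\end{equation}
Together with (\ref{ideal}) and $|\widehat{\rm Bias}_g|\leq m^{-1-\gamma}$, this proves (\ref{bias}).

If $g(y)=g(y^c)$ for all $y$, every term of $\Pi^*(g)$ containing $D^*_{j\xi}$ vanishes, and $(\bigotimes_jP^c_{j\xi})(g)=(\bigotimes_jP_{j\xi})(g)$.
Then $\E\Pi^*(g)-\Pi(g)$ is negligible and $\widehat{\rm Bias}_g=0$, so that (\ref{feasible}) gives the bound $Cm^{-K}$.

To prove (\ref{moment}), use the identity
$$
\bigotimes_jM_{j\xi}-\bigotimes_jP^c_{j\xi}=\sum_j\Big(\bigotimes_{j'<j}P^c_{j'\xi}\Big)\otimes(M_{j\xi}-P^c_{j\xi})\otimes\Big(\bigotimes_{j'>j}M_{j'\xi}\Big).
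$$
Applied to $g$, the $j$th term integrates against $M_{j\xi}-P^c_{j\xi}$ a function that is independent of $M_{j\xi}$ and bounded by $\prod_{j'>j}|M_{j'\xi}|$.
By (\ref{Mdev}) and (\ref{r}), its $L^q$ norm is at most $Cr_{jq}(\xi)$.
Integration against $\varphi(\xi)$ gives the orders in (\ref{moment}).

Three contributions to $\widehat c(g)-\Pi(g)$ remain: the terms containing $D_{j\xi}$, the correction $\widehat{\rm Bias}_g$, and the difference between $\int_{-R}^R\varphi(\xi)\bigotimes_jP^c_{j\xi}\,d\xi$ and $\Pi$.
All are $O(m^{-2/3})$ in $L^q$, by (\ref{Dbound}), (\ref{tails}) and $\ep\leq1/80$.

{\it Step 4: a correct working family.}
Let $H=H_\la$, $h=(H(t_1),\ldots,H(t_J))$ and $f={\rm Bias}_g(\cdot,\chi(\cdot))$.
For large $m$, the points $t_r$ lie in $[y_-,y_+]$.
Put $\Lambda=m^{\ep/8}$ and $A=m^{-1-\gamma-2\ep}$.
Consider $(\theta',h')$ within distance $1/\Lambda$ of $(\theta,h)$, and let $\la'=\chi(h')$, so that $|\la'-\la|\leq C/\Lambda$.

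Along the segment from $\la$ to $\la'$, the gradient of $H_\cdot(y_\pm)$ is at most $m^{o(1)}$ as long as $H_\cdot(y_\pm)$ stays within one of $h_\pm$.
It follows that $|H_{\la'}(y_\pm)-h_\pm|\leq1$.
The bounds on $h_\pm$ in (\ref{cut}) therefore hold for $H_{\la'}$ with a larger constant.
Also $\rho'(1-\rho')/4\geq\gamma^*-C/\Lambda$.
The proof of (\ref{ideal}) thus applies to $(\theta',H_{\la'})$ and gives $|f(\theta',h')|\leq A$.

We next bound the derivatives of $f$ on the same neighborhood.
By Assumption \ref{as:work}, each derivative in $(\theta,\la)$ of the density of $P_{j\xi}$ is at most that density times $C(1+|\xi|)^Ce^{C|H_\la(y)|}$, and so has integral at most $m^{o(1)}$.
The derivatives of the joint densities of the responses within an area have bounded integrals for the same reason.
These bounds are locally uniform at every order, which permits differentiation under the integral sign.
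The map $y\mapsto y^c$ and the indicator in (\ref{D}) do not depend on the parameters.
For $y\in[y_-,y_+]$, every derivative of $\kappa_{lj\xi}(\theta,H_\la(y))$ is at most $m^{1/4+o(1)}$.
Consequently the derivatives of $f$ of any fixed order $\nu$ are bounded by $C_\nu m$, uniformly in $g$.

Choose $\nu\geq k$ so large that $m\Lambda^{-\nu}\leq A$.
On the unit cube, the function $\zeta\mapsto f((\theta,h)+\zeta/\Lambda)$ and its derivatives of order $\nu$ are bounded by $CA$.
On a cube, the supremum of any derivative of intermediate order is at most a constant times the sum of the suprema at orders $0$ and $\nu$ (the Landau--Kolmogorov interpolation inequality).
Hence $f$ satisfies the hypothesis of Lemma \ref{lem:debias} with these $A$ and $\Lambda$ and with $G=m^{-1-\gamma}$.
The lemma gives
$$
\E\widehat{\rm Bias}_g=\E\Pi^*(g)-\Pi(g)+O(m^{-K}),
$$
and (\ref{feasible}) completes the proof.
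\qed

\vspace{0.4cm}\noindent
{\bf A3. Proof of Theorem \ref{thm:naive}.}\ \
Let $\mathcal D=\sup_s|\widehat F_i(s)-F_i(s)|$, which is determined by $\F$ and $y_i$.
Given $\F$ and $y_i$, the variable $V=(1-U)F_i(\mu_i-)+UF_i(\mu_i)$ is uniform on $(0,1)$.
If $\mu_i\in I_a^N\triangle I_a^B$, then $V$ is within $\mathcal D$ of $a/2$ or of $1-a/2$.
Hence ${\rm SD}_a\leq4\E[\mathcal D\mid\F]$.

Let $\mathcal D_{j\xi}=\sup_s|(M^0_{j\xi}-P^c_{j\xi})\{T\leq s\}|$.
Letting $s\to\infty$ shows that $|M^0_{j\xi}|$ is within $\mathcal D_{j\xi}$ of one, so that normalizing $M^0_{j\xi}$ at most doubles this distance.
The supremum distance between the distribution functions of two convolutions is at most the sum of the distances between their factors.
Moreover, averaging $\mathcal N$ over $y_i$ gives $N(0,1)$.
These facts yield
$$
\E[\mathcal D\mid\F]\leq\E\big[|\widehat{\mathcal N}-\mathcal N|\,\big|\,\F\big]+2\sum_{j>n}\int_{-R}^R\mathcal D_{j\xi}\,\varphi(\xi)\,d\xi+\sum_{j>n}\P(O_{ij})+2\Phi(-R).
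$$
The last three terms satisfy the required bounds by (\ref{tails}), (\ref{Mdev}) and (\ref{r}).

In the first term, the event $\bigcup_{j\leq n}O_{ij}$ contributes at most $m^{-1+\ep+o(1)}$.
Outside this event, comparison of the means and variances of the two normal laws gives
$$
|\widehat{\mathcal N}-\mathcal N|\leq C\sum_{j\leq n}\big\{(1+|Z_{ij}|)|\widehat\theta-\theta|+|\widehat h_j-Z_{ij}|\big\},
$$
where $\widehat h_j$ is the pilot estimator of $H(Y_{ij})$.
By Lemma \ref{lem:debias}, the $L^q$ norm of the right side given $y_i$ is at most $C\sum_{j\leq n}\delta(Z_{ij})$.
Since $\E\delta(Z_{ij})\leq Cm^{-1/2}$, Minkowski's inequality shows that the first term has $L^q$ norm $O(m^{-1/2})$.
\qed

\vspace{0.4cm}\noindent
{\bf A4. Proof of Theorem \ref{thm:main}.}\ \
As (\ref{cut}) fails with negligible probability, we may condition on cut points satisfying it.
Given $\F$, the functions $g_a$ are fixed and $\widehat c_0,\ldots,\widehat c_{k-1}$ are independent.
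Theorem \ref{thm:est} therefore applies conditionally.
The conditional biases of $\widehat\CE$ and $\widehat d_{\pm,r}$ are $O(\tau_m)$, where $\tau_m=m^{-1-\gamma}$ in part (i) and $\tau_m=m^{-K}$ in part (ii)(b).

We may take $\tau_m=m^{-K}$ in part (ii)(a) as well.
There, (\ref{cut}) gives $y_-\leq t_-$ and $t_+\leq y_+$ for large $m$, so that $T(y)=T(y^c)$ for all $y$.
The event $\mu_i\in I_a^N$ depends on area $i$ only through the $T(Y_{ij})$ and the $Y_{ij}^c$.
Hence $g_a(y)=g_a(y^c)$.

We have $|\Pi(g_a)-(1-a)|\leq{\rm SD}_a$.
Theorems \ref{thm:est} and \ref{thm:naive}, with H\"older's inequality for $W_\pm$, give
\begin{equation}\label{small}
\|\widehat\CE\|_1\leq Cm^{-1/2},\qquad \|\widehat\CE\|_q+\|d_\pm-\eta\|_q+\|W_\pm-\eta^{-1}\|_q\leq Cm^{-\ep/3}.
\end{equation}
Since $q$ is arbitrary, $\widetilde\pi_\pm\notin[0,1]$ has negligible probability.
By the Cauchy--Schwarz inequality, $\E|\pi_\pm-\widetilde\pi_\pm|$ is negligible too.
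Area $i$, $U$ and $U'$ are independent of all the blocks, and thus
\begin{equation}\label{cover}
\P(\mu_i\in I_\alpha^C)-(1-\alpha)=\E[-\CE+\widetilde\pi_+d_+-\widetilde\pi_-d_-]+O(m^{-\infty}).
\end{equation}

Conditional independence and $0\leq d_\pm\leq1$ give
$$
d_\pm\E[W_\pm\mid\F]=\frac{d_\pm}\eta\sum_{s=0}^{k-1}\Big(1-\frac{d_\pm}\eta\Big)^s+O(\tau_m)=1-\Big(1-\frac{d_\pm}\eta\Big)^k+O(\tau_m).
$$
Given $\F$, the variable $\widehat\CE$ is independent of $W_\pm$, and $\E[|\widehat\CE|\mid\F]\leq C$.
Using $\max(u,0)-\max(-u,0)=u$, we see that the right side of (\ref{cover}) equals
$$
\E[\widehat\CE-\CE]+O\big(\tau_m+\E|d_+-\eta|^k+\E|d_--\eta|^k\big).
$$
By (\ref{small}) and $\ep k/3\geq K+1$, this is $O(\tau_m)$, which proves (i) and (ii).

Finally, $\E[|W_\pm|\mid\F]\leq C$, so that conditional independence and (\ref{small}) give
$$
\P(\widehat a\neq\alpha)\leq\E\big[|\widehat\CE|(|W_+|+|W_-|)\big]\leq Cm^{-1/2}.
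$$
Since $I_\alpha^C=I_\alpha^N$ when $\widehat a=\alpha$, part (iii) follows from Theorem \ref{thm:naive}.
\qed

\vspace{0.4cm}\noindent
{\bf A5. Checking assumptions of transformations.}\ \
Let $u$ be a known continuously differentiable bijection from an open interval onto $\Re$, with $u'>0$, and consider
$$
H_\la(y)=\la_1+\la_2\sinh\{\la_3u(y)-\la_4\},\qquad \la_2,\la_3>0.
$$
With $u(y)=\log(y+c)$ for a known $c$, this family contains the dual power transformations, which correspond to $\la_4=0$.
With $u(y)=\sinh^{-1}y$, it is the sinh-arcsinh family with a location and a scale.

Put $w=\la_3u-\la_4$.
Locally uniformly in $\la$, both $|u|$ and $\cosh w$ are at most $C(1+|H_\la|)$.
The derivatives of $H_\la$ in $\la$ of order $\nu$ are bounded by $C(1+|u|)^\nu\cosh w$.
Since $\log H_\la'=\log(\la_2\la_3)+\log\cosh w+\log u'$, its derivatives of order $\nu\geq1$ are bounded by $C(1+|u|)^\nu$.
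This proves condition 1 of Assumption \ref{as:work}.

For condition 2, choose $t_r$ with $u(t_r)=r$ for $r=1,\ldots,4$.
The differences
$$
s_r=H_\la(t_{r+1})-H_\la(t_r)=2\la_2\sinh(\la_3/2)\cosh\{\la_3(r+1/2)-\la_4\},\qquad r=1,2,3,
$$
satisfy
$$
\frac{s_1+s_3}{2s_2}=\cosh\la_3,\qquad \frac{s_3-s_1}{2s_2}=\sinh\la_3\,\tanh(5\la_3/2-\la_4).
$$
These equations determine $\la_3$ and $\la_4$ smoothly.
Then $s_1$ determines $\la_2$, and $H_\la(t_1)$ determines $\la_1$.
For the family $\la_1+\la_2u(y)$, which covers the logarithm, both conditions are immediate with two points.

\section*{References}
\begin{description}\setlength{\itemsep}{0pt}
\item[] Battese, G.E., Harter, R.M. and Fuller, W.A. (1988). An error-components model for prediction of county crop areas using survey and satellite data. {\it J. Amer. Statist. Assoc.} 83, 28--36.
\item[] Beran, R. (1990). Calibrating prediction regions. {\it J. Amer. Statist. Assoc.} 85, 715--723.
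\item[] Burris, K. and Hoff, P. (2020). Exact adaptive confidence intervals for small areas. {\it J. Surv. Stat. Methodol.} 8. arXiv:1809.09159.
\item[] Chatterjee, S., Lahiri, P. and Li, H. (2008). Parametric bootstrap approximation to the distribution of EBLUP and related prediction intervals in linear mixed models. {\it Ann. Statist.} 36, 1221--1245.
\item[] Chen, Y., Hirose, M.Y. and Lahiri, P. (2024). Impact of existence and nonexistence of pivot on the coverage of empirical best linear prediction intervals for small areas. arXiv:2410.11238.
\item[] Cho, Y. and Berg, E. (2022). Alternative mean square error estimators and confidence intervals for prediction of nonlinear small area parameters. arXiv:2210.12221.
\item[] Foster, J., Greer, J. and Thorbecke, E. (1984). A class of decomposable poverty measures. {\it Econometrica} 52, 761--766.
\item[] Hall, P. and Maiti, T. (2006). On parametric bootstrap methods for small area prediction. {\it J. R. Stat. Soc. B} 68, 221--238.
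\item[] Hoff, P. and Basu, S. (2026). Extended rank regression for all ordinal data. arXiv:2607.25006.
\item[] Jones, M.C. and Pewsey, A. (2009). Sinh-arcsinh distributions. {\it Biometrika} 96, 761--780.
\item[] Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.
\item[] Kowal, D.R. and Wu, B. (2023). Monte Carlo inference for semiparametric Bayesian regression. arXiv:2306.05498.
\item[] Molina, I. and Rao, J.N.K. (2010). Small area estimation of poverty indicators. {\it Canad. J. Statist.} 38, 369--385.
\item[] Rao, J.N.K. and Molina, I. (2015). {\it Small Area Estimation}, 2nd ed. Wiley.
\item[] Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.
\item[] Rojas-Perilla, N., Pannier, S., Schmid, T. and Tzavidis, N. (2020). Data-driven transformations in small area estimation. {\it J. R. Stat. Soc. A} 183, 121--148.
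\item[] Stefanski, L.A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. {\it Comm. Statist. Theory Methods} 18, 4335--4358.
\item[] Stefanski, L.A. and Carroll, R.J. (1990). Deconvoluting kernel density estimators. {\it Statistics} 21, 169--184.
\item[] Stevens, W.L. (1950). Fiducial limits of the parameter of a discontinuous distribution. {\it Biometrika} 37, 117--129.
\item[] Sugasawa, S. and Kubokawa, T. (2019). Adaptively transformed mixed model prediction of general finite population parameters. {\it Scand. J. Statist.} 46. arXiv:1705.04136.
\item[] Yang, Z. (2006). A modified family of power transformations. {\it Econom. Lett.} 92, 14--19.
\item[] Yoshimori, M. and Lahiri, P. (2014). A second-order efficient empirical Bayes confidence interval. {\it Ann. Statist.} 42, 1233--1261.
\item[] Zhang, L.-C. and Tuoto, T. (2026). Conformal confidence intervals with an application to small area estimation. arXiv:2608.02766.
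\end{description}

\end{document}
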